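# Mind the Idling: How Much Hashing Does a Ledger Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Miners who switch off save electricity, but in Bitcoin they also weaken the coin. We ask how much of this trade-off is inherent. We consider all proof-of-work ledger protocols in a synchronous model with message delay $\Delta$, static corruptions, free communication, and miners who stay online for a while before and after they mine. A newcomer who knows only the genesis string must learn the ledger within time $\ell$. The adversary has $\beta<1$ times the installed honest power, may run it at all times, and sees how much each miner hashes.

If newcomers only listen, the least long-run fraction of time for which the miners must hash is exactly $\beta(s-1)/(s-\beta)$, where $s>1$ is the adversary's speed advantage in computing a delay function. Without a delay function it is $\beta$, so idle hardware gives no protection. If newcomers may talk, the fraction decays as $1/\ell$. For large $\ell$ we determine it within a factor of two, up to rounding. As $\ell\to\infty$ and then $\beta\to1$, it is asymptotic to $\Delta/((1-\beta)\ell)$.

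## 1 Introduction

Proof of work (PoW) lets anonymous parties maintain a ledger [13], at a large cost in electricity. Bitcoin's consumption was estimated at 58 TWh a year already in 2020 [8].

Miners pay a fixed cost for their machines and a variable cost for running them. Goren and Spiegelman [6] showed that a miner can profit by leaving its machines idle in every other difficulty epoch, a strategy they called *smart mining*. They observed that this helps the environment but exposes the coin to attackers with less than half of the installed power. Fiat et al. [5] found related behavior in equilibrium.

The idle machines still belong to honest miners, and Bitcoin simply has no way to count them. Could another protocol count them? More precisely, what is the least *duty cycle*, the fraction of the installed honest power that is actually used, with which a ledger can resist a minority that never rests?

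The answer depends on what is promised to newcomers. Put

$$
\sigma^*=\frac{2\beta\Delta}{1-\beta},\qquad d_s=\frac{1-1/s}{1/\beta-1/s}=\frac{\beta(s-1)}{s-\beta},\qquad d_\infty=\beta .
$$

In the model of Section 3, whose main restrictions are listed in the abstract, we prove the following.

- If newcomers are silent, or if $\ell\le\sigma^*+2\Delta$, the optimal duty cycle is exactly $d_s$. The lower bound applies even when nobody attacks.
- If newcomers may talk, an adversary who sees how much each miner hashes can force every protocol to a duty cycle of about $\sigma^*/(2\ell)$ for large $\ell$.
- A protocol with a fixed timetable achieves about $\sigma^*/\ell$, and no fixed timetable does asymptotically better. This protocol has no difficulty adjustment for a smart miner to exploit.
- An adaptive protocol saves the remaining factor of two as the adversary's share approaches one half.

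For example, let $\Delta$ be two seconds and let the adversary own 40% of all power. Silent newcomers require a duty cycle of 67%, or 50% with a delay function and $s=2$. Newcomers who talk and wait ten minutes require between 0.6% and 1.4%.

The closest earlier lower bound is due to Pass and Shi [15], who showed that proofs of work must be performed infinitely often if parties can join late. Theorem 1 is a quantitative form of their simulation argument. That argument alone does not give a rate for talking newcomers, who can expose a simulation. Theorem 2 repeats the attack while keeping the real and simulated histories symmetric, although the attack keeps failing. We know of no earlier bound on the rate of work that covers all such protocols.

The closest earlier protocol is Sprints, by Mirkin et al. [12], which alternates hashing with a delay function. Our results show that this alternation is optimal for silent newcomers, and that talking newcomers allow far larger savings with no assumption on sequential speed. Gupta, Saia and Young [7, 9] use occasional challenges and committees to limit Sybil identities cheaply. They assume that an arriving party is bootstrapped by a good member, and their lower bound covers a restricted class of algorithms [8]. Baig et al. [2] classify the secure ways to combine work, space and delay in heaviest-chain rules.

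Our protocols borrow fresh challenges and graded acceptance from Andrychowicz and Dziembowski [1], the launch from Katz, Miller and Shi [11], rotating committees from [7, 14], and selection by the lowest hashes from Bobtail [3]. The distinction between silent and communicating clients appears in [16].

Section 2 gives the intuition and Section 3 the model. Section 4 proves the lower bounds and Section 5 presents the protocols. Section 6 combines them and returns to the miners' incentives, and Section 7 discusses the limitations.

## 2 Idle mining overview

Once the parties agree on a committee with an honest majority, signatures suffice to extend the ledger. A newcomer, however, cannot tell this committee from one that the adversary invented. Only work can separate the two.

A silent newcomer can compare only past work. The adversary has had the entire life of the coin to produce some, so the honest miners can hardly rest.

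A talking newcomer can broadcast a random nonce and count only work that depends on it. The nonce takes time $\Delta$ to reach the miners, they hash for time $\sigma$, and their answers take another $\Delta$. An adversary who sits next to the newcomer hashes for the whole of $\sigma+2\Delta$. The miners win if $\sigma>\beta(\sigma+2\Delta)$, that is, if $\sigma>\sigma^*$. Following [12], we call such a burst a *sprint*. One sprint serves all waiting newcomers.

## 3 Model and Definitions

**Parties and messages.** Honest parties share a clock. At each integer time they read messages, compute, output a ledger (a sequence of transactions), and broadcast. Round $v$ lies between times $v$ and $v+1$. The honest parties online at time $0$ are *founders*, and the others are *newcomers*. The adversary schedules arrivals and departures. She may use any number of identities, but cannot corrupt an honest party.

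Messages do not identify their senders. An honest message sent at time $u$ is read by time $\max(u,t)+\Delta$ by any party that arrived at time $t$ and is still online. Here $\Delta\ge1$ is an integer. The adversary chooses the delays and sees every message when it is sent. A message that she has prepared by time $r$ can be read at time $r$ by recipients of her choice.

Apart from the parameters, the only common input is a random genesis string. The adversary receives it at time $-\Delta$.

**Hashing.** The hash function is a random function with values uniform in $[0,1]$. In each round the honest parties can perform $M$ hashes in total. The adversary decides how this power is divided, subject to one restriction: a party with power in round $v$ is online from time $\max(0,v-\lambda)$ to time $v+\lambda$. We call such a party a *miner*. The integer $\lambda\ge1$ is chosen by the protocol and also serves as its confirmation time.

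The adversary hashes sequentially, and each hash takes her time $1/(\beta M)$. She learns how many hashes each miner performs in each round. This is automatic if a miner's decision to hash depends only on the clock and on the messages it has sent and read.

**Other computation.** A second random function serves as a delay function. An evaluation takes an honest party one round and takes the adversary time $1/s$, where $1<s\le\infty$. Any number of evaluations may run in parallel with each other and with hashing. The case $s=\infty$ means that there is no useful delay function.

All other computation is free, including the verification of a claimed value of either function. As usual, we idealize signatures as unforgeable, and nonces, keys and unevaluated function values as unguessable.

**Security.** A transaction is *submitted* when a user broadcasts it, and it is then delivered like an honest message. Fix an integer $\ell\ge\Delta$. A protocol is *$\varepsilon$-secure up to time $T$* if, against every adversary, the following hold up to time $T$ with probability at least $1-\varepsilon$.

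- *Consistency.* Of any two ledgers output by honest parties, one is a prefix of the other.
- *Liveness.* A ledger output at time $r$ by a founder, or by a party that arrived by time $r-\ell$, contains every transaction submitted by time $r-\lambda$.
- *Validity.* Until the adversary sends a message, ledgers contain only submitted transactions.

Newcomers are *silent* if they send nothing during their first $\ell$ time units.

**Duty cycle.** The duty cycle of a protocol is the expected number of honest hashes in the first $T$ rounds, divided by $MT$, against the worst adversary. A protocol has a *fixed timetable* if the total number of honest hashes in each round is fixed in advance.

The optimal duty cycle $d^*$ is the infimum of all $d$ with the following property. For every $\varepsilon>0$ there are $M$, $T$ and a protocol that is $\varepsilon$-secure up to time $T$, has $\lambda+\ell\le\varepsilon T$, and has duty cycle at most $d$. We define $d^*_{\rm silent}$ in the same way with silent newcomers. Our lower bounds hold for every $M$, and our protocols work for all sufficiently large $M$.

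## 4 Necessary Mining

Throughout this section, fix a protocol that is $\varepsilon$-secure up to time $T\ge\lambda+\ell$, with $\varepsilon<1/2$.

### 4.1 Two Worlds

Consider an experiment with two *worlds*, numbered 0 and 1. Each is a copy of the same set of permanent founders, with total power $M$. The worlds share the genesis string and the two functions, but have independent coins. At time $0$ a random transaction $\mathrm{tx}_i$ is submitted in world $i$. It is drawn like a nonce, so $\mathrm{tx}_0\ne\mathrm{tx}_1$.

No message passes directly between the worlds. Newcomers arrive at prescribed times in $[\lambda,T-\ell]$ and communicate with both worlds and with each other. Every delay is the largest allowed.

**The cost of simulating a world.** Suppose that a world performs $h_vM$ hashes in round $v$, where $0\le h_v\le1$. The adversary can simulate this round in time $\max(h_v/\beta,1/s)$, which is at most

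$$
\tau_v=\frac{h_v}{\beta}+\frac{1-h_v}{s}.
$$

We let her take exactly $\tau_v$. Let $\rho_v\ge-\Delta$ be a fixed time by which she knows all newcomer messages that the worlds read up to time $v$. The choice $\rho_v=v-\Delta$ is always valid. She finishes round $v$ at time

$$
F_v=\max(F_{v-1},\rho_v)+\tau_v,\qquad F_{-1}=-\Delta. \tag{1}
$$

We define these numbers for both worlds. Round $v$ is *late* in a world if $F_v>v+1+\Delta$.

**Departures.** The *window* of a newcomer who arrives at time $t$ is the set of rounds $\{t-1,\dots,t+\ell-\Delta-1\}$. If some round of the window is late in either world, the newcomer leaves just before time $v+1+\Delta$, where $v$ is the first such round. Otherwise the newcomer *survives*: it outputs a ledger at time $t+\ell$ and then leaves.

This completes the experiment. The departure rule treats the two worlds alike, which is what allows the attack to be repeated.

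**Either world can be the real one.** Let world $i$ and the newcomers be the honest parties. Let an adversary $A_i$ simulate world $1-i$ according to (1) and pass its messages to the newcomers.

At time $r=v+1+\Delta$ she knows whether round $v$ is late in the simulated world, since she has either finished it or not. She also knows whether it is late in the real world, from the miners' hash counts. She can therefore apply the departure rule.

A newcomer who is still present at time $r$ reads only messages sent by time $v+1$. These depend only on work done in rounds up to $v$, which she has finished. Hence the execution against $A_i$ reproduces the experiment exactly.

**No newcomer survives.** With probability at least $1-2\varepsilon$, the outcome of the experiment satisfies the three security properties under both interpretations. Neither adversary sends anything by time $\lambda$. So at that time a founder of world $i$ outputs a ledger that contains $\mathrm{tx}_i$ and nothing else.

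The ledger of a surviving newcomer is nonempty by liveness. By consistency it begins both with $\mathrm{tx}_0$ and with $\mathrm{tx}_1$, which is impossible. We have proved:

**Lemma 1.** *With probability at least $1-2\varepsilon$, the window of every newcomer contains a round that is late in at least one world.*

### 4.2 Silent or Hurried Newcomers

Use a single newcomer, arriving at time $t=T-\ell$. Let $X_iM$ be the number of hashes that world $i$ would perform in its first $T$ rounds, with the same coins, if nobody arrived. Call the world *cheap* if

$$
\frac Ts+X_i\Big(\frac1\beta-\frac1s\Big)\le t. \tag{2}
$$

The left side is the total time needed to simulate these $T$ rounds.

**A silent newcomer.** The worlds are unaffected before time $T$, so we may take $\rho_v=-\Delta$ for all $v<T$. In a cheap world $F_v\le t$ for these rounds. Hence no round of the window is late.

**A hurried newcomer.** Suppose that $\ell\le\sigma^*+2\Delta$. Rounds $v<t+\Delta$ are unaffected, so take $\rho_v=-\Delta$ for them and $\rho_v=v-\Delta$ afterwards. In a cheap world the unaffected rounds are again finished by time $t$.

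The other rounds of the window have the form $v=t+\Delta+n-1$ with $1\le n\le\ell-2\Delta\le\sigma^*$. Since $\tau_v\le1/\beta$ and $\rho_v=t+n-1$, induction on $n$ gives $F_v\le t+n/\beta$. Since $n\le\sigma^*$, this is at most $t+n+2\Delta=v+1+\Delta$. Again no round of the window is late.

**Conclusion.** In both cases, Lemma 1 shows that the two worlds are both cheap with probability at most $2\varepsilon$. Given the genesis string and the two functions, $X_0$ and $X_1$ are independent and identically distributed. By Jensen's inequality, a given world is cheap with probability at most $\sqrt{2\varepsilon}$. Rearranging (2) gives:

**Theorem 1.** *Suppose that newcomers are silent or that $\ell\le\sigma^*+2\Delta$. In an execution with permanent founders, one random transaction, no newcomers and no attack, the miners perform more than*

$$
d_s\,M\Big(T-\frac{\ell}{1-1/s}\Big)
$$

*hashes by time $T$, with probability at least $1-\sqrt{2\varepsilon}$.*

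### 4.3 Talking Newcomers

Now let the protocol be arbitrary, and take $\rho_v=v-\Delta$ for all $v$. Put

$$
g=\lceil\sigma^*/d_s\rceil,\qquad K=\Big\lfloor\frac{T-\lambda}{\ell+g}\Big\rfloor .
$$

Newcomers arrive at the times $\lambda+k(\ell+g)$ for $0\le k<K$. Rounds in different windows are then at least $g$ apart. We show that each window containing a late round costs the late world $\sigma^*M$ hashes.

**One late round.** Divide the rounds of a world into *stretches*, starting a new stretch at each round $a$ with $F_{a-1}\le a-\Delta$. Let $v$ be the $n$-th round of the stretch that starts at $a$, and let $X=h_a+\dots+h_v$. By (1),

$$
F_v=a-\Delta+\frac X\beta+\frac{n-X}{s}.
$$

So $v$ is late exactly when $X(1/\beta-1/s)>2\Delta+n(1-1/s)$. Since $2\Delta=\sigma^*(1/\beta-1)$, this is equivalent to

$$
X>\sigma^*+d_s(n-\sigma^*). \tag{3}
$$

As $X\le n$ and $d_s<1$, a late round has $n>\sigma^*$.

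**Several late rounds.** Suppose that a stretch has late rounds in $k$ different windows. The first has $n>\sigma^*$, so the last has $n>\sigma^*+(k-1)g$. By (3), the world performs more than $k\sigma^*M$ hashes in the stretch up to that last round.

**Conclusion.** Sum over the stretches of both worlds. On the event of Lemma 1, the two worlds together perform at least $K\sigma^*M$ hashes by time $T$. Some world $i$ accounts for at least half of the expected total, and its hashes are the honest hashes in the execution against $A_i$.

Under a fixed timetable the late rounds are deterministic and are the same in both worlds. Since $1-2\varepsilon>0$, every window contains one, and each world pays in full.

**Theorem 2.** *For every protocol that is $\varepsilon$-secure up to time $T$, some adversary who sees the miners' hash counts makes them perform at least*

$$
\Big(\frac12-\varepsilon\Big)\,\sigma^*M\,\Big\lfloor\frac{T-\lambda}{\ell+g}\Big\rfloor
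$$

*hashes in expectation by time $T$. For a fixed timetable, the factor $\frac12-\varepsilon$ can be replaced by $1$.*

## 5 Sufficient Mining

Fix an integer $\sigma>\sigma^*$ and define $\gamma>0$ by

$$
\frac{\beta(\sigma+2\Delta)}{\sigma+\beta(\sigma+2\Delta)}=\frac12-\gamma .
$$

A *ticket* is a hash input together with its value. Every honest input contains a new public key. A signature names the ticket on whose behalf it is made. All inputs, nonces and signatures are labeled with the step of the protocol to which they belong.

**Lemma 2.** *Suppose that in a given interval the miners hash $n$ new inputs and the adversary at most $n'$, where $n'/(n+n')\le\frac12-\delta$ for some $\delta>0$. Let $\kappa\le n/2$.*

*(a) Except with probability $e^{-2\delta^2\kappa}$, more than half of the $\kappa$ lowest tickets are honest, and this remains true after any adversarial tickets are deleted.*

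*(b) Let $\theta=2\kappa/(n+n')$. Except with probability $2e^{-\delta^2\kappa}$, at least $\kappa$ honest tickets and fewer than $\kappa$ adversarial tickets lie below $\theta$.*

*Proof.* Draw the values in advance, as two independent lists of lengths $n$ and $n'$. The $\kappa$ lowest entries form a uniformly random subset, so Hoeffding's bound for sampling without replacement [10] applies. Deleting adversarial entries removes no honest entry from the $\kappa$ lowest. This proves (a). In (b), the two counts are binomial, with means at least $(1+2\delta)\kappa$ and at most $(1-2\delta)\kappa$. Apply the Chernoff bounds. ∎

We also use the broadcast protocol of Dolev and Strong [4]. Among parties with known public keys, of whom fewer than $\kappa$ are faulty, it takes $\kappa$ synchronous phases. All honest parties obtain the same value, which is the sender's value if the sender is honest.

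### 5.1 Scheduled Sprints

Let $2\le\kappa\le M/2$, and fix a period length $\pi\ge\sigma+2\Delta$. Put

$$
t_j=\sigma\kappa+(\kappa+1)\Delta+j\pi,\qquad q=\Big\lceil\frac{\sigma+(\kappa+3)\Delta}{\pi}\Big\rceil,\qquad\lambda=t_0+2q\pi .
$$

A *committee* is a set of tickets, which we call its *seats*. It is *good* if most seats are honest and fewer than $\kappa$ are adversarial.

**Launch.** The founders hash inputs containing the genesis string for $\sigma\kappa$ rounds. Up to time $t_0$ the adversary has had time $\sigma\kappa+(\kappa+2)\Delta\le\kappa(\sigma+2\Delta)$, so Lemma 2(b) applies with $\delta=\gamma$. Call the tickets below its threshold *credentials*. On the good event, at least $\kappa$ credentials are honest and fewer than $\kappa$ are adversarial.

At time $\sigma\kappa$, each holder accepts its own credentials, signs them and broadcasts them. At time $\sigma\kappa+r\Delta$, for $r=1,\dots,\kappa$, it accepts every credential that it has seen signed by $r$ distinct credentials. It signs each newly accepted credential and broadcasts it with all its signatures.

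A credential first accepted by an honest holder at step $r<\kappa$ is accepted by all honest holders by step $r+1$. One accepted at step $\kappa$ has an honest signer, who accepted it earlier. So all honest holders accept the same set $C$, and it is a good committee. They sign and broadcast $C$. At time $t_0$ every founder adopts the set signed by $\kappa$ credentials, which must be $C$.

**States.** Period $j$ starts at time $t_j$ and is run by a committee $C_j$, where $C_0=\dots=C_{q-1}=C$. It produces a *decision* $D_j$, which consists of transactions and the committee $C_{j+q}$.

The *state* during period $j$ is $S_j=(C,D_0,\dots,D_{j-q})$, with no decisions if $j<q$. A party that holds a state is *synchronized* and outputs its transactions in order, without repetitions. Other parties output the empty ledger.

**Period $j$.**

1. At time $t_j$, every party broadcasts a random nonce.
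2. From time $t_j+\Delta$, the miners hash for $\sigma$ rounds. Each input contains the miner's state and all nonces it read by time $t_j+\Delta$. Each miner then broadcasts its $\kappa$ lowest tickets, or all of them if it has fewer.
3. A ticket is *fresh* for a party if it contains that party's nonce and is read by time $t_j+\sigma+2\Delta$. At that time, an unsynchronized party that sent a nonce adopts the majority state among its $\kappa$ lowest fresh tickets.
4. Starting at the same time, each seat of $C_j$ uses Dolev–Strong, with phases of length $\Delta$, to broadcast its list of fresh tickets and known transactions. The decision $D_j$ contains all listed transactions in a canonical order. The committee $C_{j+q}$ consists of the $\kappa$ lowest tickets among those listed by a majority of the seats.
5. At time $t_{j+q}-\Delta$, the seats sign and broadcast $D_j$. At time $t_{j+q}$, every synchronized party appends the decision signed by a majority of $C_j$.

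The choice of $q$ leaves enough time for step 4. The choice of $\lambda$ ensures that seat holders stay online until their duties end. It also ensures that every miner of period $j$ is a founder or was online throughout period $j-1$.

**Analysis.** Assume that the launch succeeds and that the event of Lemma 2(a) holds for every interval $[t_j,t_j+\sigma+2\Delta]$. We show by induction that all committees are good and that all synchronized parties hold the same state. In particular, the miners of period $j$ all hold $S_j$.

Every ticket broadcast by an honest miner in step 2 is fresh for every honest party that sent a nonce and stayed. Conversely, a ticket that is fresh for some honest party was hashed during the interval. Hence most of any honest party's $\kappa$ lowest fresh tickets are honest, and newcomers adopt $S_j$.

Since $C_j$ is good, its honest seats compute the same $D_j$, and no other decision is signed by a majority. Every broadcast honest ticket is listed by a majority. Every ticket listed by a majority is fresh for some honest seat. So $C_{j+q}$ is good as well, which completes the induction.

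Consistency and validity follow. A transaction submitted by time $t_j$ is in $D_j$, so it enters the state within time $\lambda$ of its submission. A newcomer who arrives after $t_0$ is synchronized within time $\pi+\sigma+2\Delta$. One who arrives earlier is synchronized by time $\lambda$. This gives liveness with $\pi=\ell-\sigma-2\Delta$.

Finally, the miners hash for at most $\sigma\kappa+\sigma(T/\pi+1)\le\lambda+\sigma T/\pi$ rounds.

**Theorem 3.** *Let $\sigma>\sigma^*$ be an integer, $\ell\ge2(\sigma+2\Delta)$, and $2\le\kappa\le M/2$. The protocol above has a fixed timetable and is $(T+3)e^{-\gamma^2\kappa}$-secure up to time $T$. It has $\lambda=O(\kappa(\sigma+\Delta)+\ell)$, and its duty cycle is at most*

$$
\frac{\sigma}{\ell-\sigma-2\Delta}+\frac\lambda T .
$$

With $\kappa=\lceil2\gamma^{-2}\ln T\rceil$, both the error and $\lambda/T$ vanish as $T\to\infty$.

### 5.2 Lazy Sprints

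In the proof of Theorem 2, only one of the two worlds has to sprint for each newcomer. A protocol can exploit this. It holds a short lottery and lets the winner's state stand by default. The miners need to sprint only when they lose.

Put $a=\lceil\sqrt{\Delta\sigma}\,\rceil$ and $b=a+\sigma+8\Delta$, and assume $\ell\ge2b$. Run the protocol of Section 5.1 with a very long period, divided into *slots* of length $\ell-b$. The first slot of a period contains the scheduled sprint. In every other slot the parties proceed as follows, with time measured from the start of the slot. Every party relays everything it reads.

**The lottery.** At time $0$, every party broadcasts a nonce. From time $3\Delta$, the miners hash for $a$ rounds on their state and all nonces read by time $3\Delta$. Each miner broadcasts its lowest ticket.

For $k\in\{0,1,2\}$, a lottery ticket has *grade $k$* for a party $p$ if $p$ reads it by time $a+(6-k)\Delta$ and it contains every nonce that $p$ sent or read by time $k\Delta$. For honest parties that are online throughout $[0,b]$, relaying gives three facts.

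- Every broadcast honest ticket has grade 2 for everyone.
- A ticket of grade $k\ge1$ for $p$ has grade $k-1$ for every $p'$. Indeed, the nonces known to $p'$ at time $(k-1)\Delta$ reach $p$ by time $k\Delta$, and $p$ relays the ticket in time.
- A ticket of grade 0 for anyone was hashed during $[0,a+6\Delta]$.

A newcomer's *default* is the state in its lowest ticket of grade 1. A miner is *content* if its lowest ticket of grade 0 has grade 2 and carries the miner's own state.

**The appeal.** At time $a+6\Delta$, every party broadcasts a second nonce. From time $a+7\Delta$, the miners who are not content hash for $\sigma$ rounds on their state and these nonces. They broadcast all tickets below the threshold $\theta$ of Lemma 2(b), taken with $n=M\sigma$ and $n'=\lfloor\beta M(\sigma+2\Delta)\rfloor$.

At time $b$, a newcomer adopts a state if it has read $\kappa$ tickets below $\theta$ that contain this state and its second nonce. Otherwise it adopts its default.

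**Correctness.** Assume the event of Lemma 2(b) in every slot. Then no false state wins an appeal. If no miner is content, all miners hash, and the true state wins.

Suppose instead that some miner is content, with lowest ticket $z$. Then $z$ has grade 1 for every newcomer. Any other ticket of grade 1 for that newcomer has grade 0 for the miner, so it is higher than $z$. Hence every default is the true state.

In both cases each newcomer is correctly synchronized within time $\ell$ of its arrival. The total error is $\varepsilon=O(Te^{-\gamma^2\kappa})$.

**Expected cost.** Suppose that no error has occurred and that the lowest ticket hashed during $[0,a+6\Delta]$ is honest. Then all miners are content. Drawing the values in advance as in Lemma 2, this ticket is adversarial with probability at most

$$
\frac{\beta(a+6\Delta)}{a+\beta(a+6\Delta)}\le\frac{a+6\Delta}{2a+6\Delta}\le\frac12+\frac{3\Delta}{2a}.
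$$

So the expected number of hashes in a slot, divided by $M$, is at most

$$
a+\sigma\Big(\frac12+\frac{3\Delta}{2a}+\varepsilon\Big)\le\frac\sigma2+4\sqrt{\Delta\sigma}+\varepsilon\sigma .
$$

The scheduled sprints and the launch add arbitrarily little when the period, and then $T$, are taken large.

**Theorem 4.** *For every integer $\sigma>\sigma^*$ and every $\ell\ge2b$, where $b=\lceil\sqrt{\Delta\sigma}\,\rceil+\sigma+8\Delta$,*

$$
d^*\le\frac{\sigma/2+4\sqrt{\Delta\sigma}}{\ell-b}.
$$

### 5.3 Sprints for Silent Newcomers

A silent newcomer only needs to identify the founding committee $C$. It can then verify the signed decisions $D_0,D_1,\dots$ in turn. We certify $C$ by alternating delay and work, as in [12].

Fix $d\in(d_s,1)$. The inequality $A/\beta+B/s>A+B$ is equivalent to $A/(A+B)>d_s$. We can therefore choose large integers $A$ and $B\ge\sigma+\Delta$, and a small $\eta>0$, such that $A/(A+B)<d$ and

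$$
c':=\frac{(1-\eta)A}{\beta}+\frac Bs\;>\;c:=A+B+\Delta .
$$

Let $\kappa'=\lfloor\sqrt M\rfloor$. Let $\theta$ be the threshold of Lemma 2(b) for $\kappa'$, $n=MA$ and $n'=\lfloor(1-\eta)MA\rfloor$.

**Links.** The *link* of level 0 for a committee consists of that committee and the genesis string. A link of level $j\ge1$ is a set of $\kappa'$ tickets below $\theta$. Each of them names the committee and contains the result of iterating the delay function $B$ times on some link of level $j-1$ for that committee.

From time $t_0$, the synchronized parties repeat a cycle of length $c$. They iterate the delay function for $B$ rounds on a link for $C$ from the previous cycle, starting with level 0. The miners then hash for $A$ rounds and broadcast the tickets below $\theta$, with everything needed to verify them.

The protocol of Section 5.1 runs alongside, without newcomers' nonces. Its period is a large multiple of $c$, so its sprints fall within the delay phases.

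**Analysis.** Apply Lemma 2(b), with a union bound over the cycles and over the adversary's $O(MT)$ hashes. For fixed $T$, with probability tending to 1 as $M\to\infty$, every cycle yields a link and no $n'$ consecutive adversarial hashes yield $\kappa'$ new tickets below $\theta$.

Honest parties never work on links for a false committee. After the adversary first obtains a false link of level $j-1$, she needs time $B/s$ before she can hash a false ticket of level $j$. She then needs time at least $(1-\eta)A/\beta$ to collect $\kappa'$ of them. So at time $r$, every false link has level at most $(r+\Delta)/c'$.

A newcomer accepts a committee once it sees a link of higher level than this. If it has been online for time $\Delta$, it knows a link for $C$ of level $\lfloor(r-t_0)/c\rfloor$. Since $c<c'$, this suffices for all $r$ beyond some $r_0=O(t_0)$. It has also read every decision that is due, so it is synchronized. Increasing $\lambda$ by $r_0$ gives liveness and ensures that new miners are synchronized in time.

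For a long period and large $T$, the duty cycle is below $d$.

**Theorem 5.** *For every $\ell\ge\Delta$, we have $d^*_{\rm silent}\le d_s$.*

## 6 Coin Security and Miners' Best Response

**Coin security.** Take $\sigma=\lfloor\sigma^*\rfloor+1$ and let $\varepsilon\to0$ in Theorems 1–5.

**Corollary 6.** *In the model of Section 3, let $0<\beta<1$, $1<s\le\infty$ and $\ell\ge\Delta$.*

*(a) We have $d^*_{\rm silent}=d_s$. If $\ell\le\sigma^*+2\Delta$, then also $d^*=d_s$.*

*(b) If $\ell\ge2(\sigma+2\Delta)$, then*

$$
\frac{\sigma^*}{2(\ell+g)}\le d^*\le\frac{\sigma}{\ell-\sigma-2\Delta}.
$$

*Among fixed timetables, the same upper bound holds and the lower bound doubles.*

*(c) For fixed $\beta$, $\Delta$ and $s$,*

$$
\frac{\sigma^*}{2}\le\liminf_{\ell\to\infty}\ell d^*\le\limsup_{\ell\to\infty}\ell d^*\le\frac\sigma2+4\sqrt{\Delta\sigma}.
$$

*As $\beta\to1$, both outer terms equal $\big(1+O(\sqrt{1-\beta})\big)\,\Delta/(1-\beta)$.*

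The example in the introduction follows from (a) and (b), with $\beta=2/3$, $\sigma^*=8$ seconds and rounds of a tenth of a second.

**Best response.** We now ask whether a miner wants to idle during the scheduled sprints as well. As in [6], miner $i$ has power $m_i$, pays $FC_i$ per time unit and $VC_i$ per hash, and chooses only how much power $\hat m_i\le m_i$ to use in each period.

Let a reward $w$ be split equally among the seats elected in each period. Suppose that there is no attack and that the other miners use all their power, with $(M-m_i)\sigma\ge\kappa$. Miner $i$'s expected profit in a period is

$$
w\,\frac{\hat m_i}{M-m_i+\hat m_i}-VC_i\,\hat m_i\,\sigma-FC_i\,\pi .
$$

This does not depend on earlier periods, so alternating between power levels gains nothing over the best constant level. It is also concave in $\hat m_i$. Full power is therefore a best response exactly when $w(M-m_i)/M^2\ge VC_i\sigma$.

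Following [6], put $x=m_i/M$ and $y=FC_i/(FC_i+VC_im_i)$, and assume that the miner breaks even at full power: $wx=VC_im_i\sigma+FC_i\pi$. With $d=\sigma/\pi$, the condition becomes

$$
x\le\frac{y}{y+d(1-y)} .
$$

For $y=10\%$, smart mining against Bitcoin pays for a miner with 12% of the power [6]. With the same machines and $d=1.4\%$, no miner with less than 88% of the power gains by idling.

## 7 Discussion

The conflict between electricity and security observed in [6] is unavoidable if newcomers only listen and there is no useful delay function. If they may talk, the unavoidable work is set by the network delay, and it becomes arbitrarily small as they grow more patient.

Our protocols establish the optimum in our model, and we have not tried to make them practical. Their committees are large, and we do not charge for communication. Unlike Bitcoin, they rely on static corruptions and on miners staying online around the time they mine. They resist an adversary whose *power* is bounded. If power can be rented by the second, short sprints make an attack cheaper. Lower running costs also attract more hardware, whose footprint we do not count. The incentive calculation covers the choice of power only.

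Two questions remain open. One is the exact constant for adaptive protocols at a fixed $\beta$, where our bounds can differ by a factor of two. The other is whether Theorem 2 still holds when miners can hide how much they hash.
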